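# How Fast Can the Constraint Set Expand? Dimension-Free Rates for Robustly Safe Optimal Output Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Liang and Hong keep the outputs of linear agents in a convex safety zone by projecting the references onto a slowly expanding subset of it. We ask how fast the cost can then converge, uniformly over the costs and the output dimension. The costs are smooth and convex with bounded gradients, the zone has a bounded aspect ratio, and the agents start at rest in its interior. The decision layer is sampled and deterministic, and safety must survive a small relative perturbation of the tracking loops. With a safety margin fixed in advance, the optimal error bound valid at all times has order $1/(t\sqrt{\log t})$. If the zone has a flat face, no adaptive margin does better. If its boundary is curved to order exactly $q$, the optimal bound is $t^{-\min\{2,\,q/(q-2)\}}$ up to a factor $\log^2t$. The accelerated exponent $2$ is therefore attainable exactly when $q\le4$. The upper bounds are attained by distributed protocols that measure gradients only at the outputs. The lower bounds also cover centralized protocols, and require a dimension that grows with the horizon.

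## I. INTRODUCTION

In distributed optimal output consensus, a network of dynamical agents must bring its outputs to a minimizer of a sum of private costs. A common design has two layers: an optimization algorithm produces references, and local controllers track them [2], [3]. In tasks such as source seeking, an agent learns a gradient only by measuring it at its present output.

Safety requires the outputs to stay in a given zone throughout this search. Ma, Liang and Hong [1] treat the case in which the optimum may lie on the boundary. They confine the references to an expanding subset of the zone, and each output to a shrinking ball around its reference. Related designs use dynamic safety margins [4], [6] or high-order barrier functions [5].

The expansion in [1] is exponential, but its exponent is computed from the strong convexity modulus and vanishes with it. It therefore gives no schedule that works for all the costs the agents might meet. This raises two questions. Which schedule is the fastest one that does? And does it help to adapt the margin to the measurements? To our knowledge, the works above give neither a rate that is uniform over the costs nor a lower bound on such rates.

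The difficulty is that the margin plays two roles. It is an optimization error when the optimum is on the boundary, and it is also a speed limit. An agent that closes its margin early can no longer travel to an optimum that it discovers late.

The main contributions, under the assumptions of Section II, are as follows.

1) We construct a distributed protocol with a preset expanding set whose cost error is $O(1/(t\sqrt{\log t}))$ at all times. It needs neither strong convexity nor a curvature bound. No protocol with a preset margin has a dimension-free bound of smaller order, even on a ball.

2) On zones with a flat face, the same lower bound holds for every robustly safe protocol. The accelerated rate $t^{-2}$ of smooth convex optimization [7] is lost there, although the gradient-descent rate $t^{-1}$ is still beaten.

3) On zones curved to order $q$, an adaptive margin gives the error $O((\log t/t)^{\beta_q})$, where
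$$\beta_q=2\quad(2\le q\le4),\qquad \beta_q=\frac q{q-2}\quad(q>4).$$
When the order is exactly $q$, this exponent is optimal among dimension-free bounds.

Several tools come from earlier work. Our recursion is the accelerated scheme of [8] with an added friction term. That friction makes weighted squared steps summable is an idea of [9], and rates under growth conditions are studied in [13]. We treat displaced measurements as an inexact oracle, as in [10], [11], and obtain growth from curvature as in [12]. The lower bounds use resisting oracles [14], Nesterov's chain quadratic [7] and local smoothing [15]. Square-root-logarithmic movement bounds appear for gradient flow on quadratics in [16] and for nested feasible sets in [17]. We prove the movement bounds we need, but use them only as tools.

Section II formulates the problem and Section III gives the protocols. Sections IV and V establish the upper and lower bounds. Section VI gives an example and Section VII concludes.

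*Notations:* $\|\cdot\|$ is the Euclidean norm or its induced norm, and $\mathcal B(y,r)$ is a closed ball. $P_\Omega$ is the projection onto $\Omega$, and $d(y)$ is the distance from $y\in\Omega$ to $\partial\Omega$. An inner normal at $b\in\partial\Omega$ is a unit vector $\mathbf n$ with $\langle\mathbf n,y-b\rangle\ge0$ on $\Omega$. It satisfies $d(y)\le\langle\mathbf n,y-b\rangle$ on $\Omega$. Logarithms are natural.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Graph theory

There are $N$ agents on a connected undirected graph. Neighbors exchange one vector per sampling period, which we take as the unit of time. By adding along a fixed spanning tree and sending the result back, all agents obtain the exact average of $N$ local vectors within $2N$ periods.

### B. Shape of the safety zone

**Definition 2.1.** Let $\Omega\subset\mathbb R^p$ be compact and convex, and let $q\ge2$.

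- $\Omega$ is *$q$-round* if there is $c_1>0$ such that $\langle\mathbf n,y-b\rangle\ge c_1\|y-b\|^q$ for all $y\in\Omega$, all $b\in\partial\Omega$ and all inner normals $\mathbf n$ at $b$.
- $\Omega$ is *$q$-flat* if there are $b\in\partial\Omega$, an inner normal $\mathbf n$ at $b$, and constants $c_2\ge0$, $\varrho\in(0,1]$ such that
$$b+v+c_2\|v\|^q\mathbf n\in\Omega\qquad\text{whenever } v\perp\mathbf n,\ \|v\|\le\varrho .$$
It has a *flat face* if this holds with $c_2=0$.

A zone that is both $q$-round and $q$-flat is *curved to order exactly $q$*.

### C. Problem formulation

As in [1], agent $i$ has the nominal dynamics $\dot x_i=A_ix_i+B_iu_i$, $y_i=C_ix_i\in\mathbb R^p$. It tracks a reference $s_i$ with
$$u_i=K_ix_i+(\Psi_i-K_i\Pi_i)s_i,$$
where $F_i=A_i+B_iK_i$ is Hurwitz, $A_i\Pi_i+B_i\Psi_i=0$ and $C_i\Pi_i=I_p$. Such matrices exist under the controllability and transmission zeros conditions of [1].

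With $\tilde x_i=x_i-\Pi_is_i$, the nominal loop is $\dot x_i=F_i\tilde x_i$. We allow its transient dynamics to be slightly wrong:
$$\dot x_i=(F_i+\Delta_i(t))\tilde x_i,\qquad y_i=s_i+C_i\tilde x_i,\qquad\|\Delta_i(t)\|\le\varepsilon. \tag{1}$$
Here $\Delta_i$ is measurable and unknown. A run with all $\Delta_i=0$ is *nominal*.

**Assumption 2.1.** Each $f_i:\mathbb R^p\to\mathbb R$ is convex, $\nabla f_i$ is $L$-Lipschitz, and $\|\nabla f_i\|\le G$ on $\Omega$. Such costs are called *admissible*.

**Assumption 2.2.** $\Omega$ is compact and convex, and $\mathcal B(0,1)\subseteq\Omega\subseteq\mathcal B(0,R)$.

**Assumption 2.3.** For some $\Lambda\ge1$ and $\lambda>0$, we have $\|F_i\|,\|C_i\|,\|\Pi_i\|\le\Lambda$ and $\|e^{F_it}\|\le\Lambda e^{-2\lambda t}$ for $t\geq 0$. Moreover, $0<\varepsilon\le\lambda/\Lambda$.

**Assumption 2.4.** The agents start at rest in the interior: $x_i(0)=\Pi_iy_i(0)$ and $y_i(0)\in(1-\delta_0)\Omega$ for some $\delta_0\in(0,1)$.

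A *protocol* is a deterministic rule that chooses $s_i(k)$ at each integer time $k$ and holds it on $[k,k+1)$. It may use all states $x_l(k')$ and measured gradients $\nabla f_l(y_l(k'))$ at integer times $k'\le k$. It knows all problem data except the costs and the $\Delta_i$. We write $\tilde x_i(k)=x_i(k)-\Pi_is_i(k)$.

Let $f=\frac1N\sum_if_i$, let $y^*$ minimize $f$ on $\Omega$, and put $f^*=f(y^*)$. There are two objectives.

- **O1 (Robust safety):** $y_i(t)\in\Omega$ for all $i$ and $t\ge0$, all admissible costs and all $\Delta_i$ in (1).
- **O2 (Uniform rate):** The error $\mathcal E(t)=\max_if(y_i(t))-f^*$ satisfies $\mathcal E(t)\le\gamma(t)$ at all times, for a function $\gamma$ that is independent of the costs and decays as fast as possible.

**Definition 2.2.** A protocol has a *preset margin* if there are a constant $\Gamma$ and a sequence $r(k)\geq 0$, both independent of the costs, such that every nominal run satisfies
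$$\mathcal B(s_i(k),r(k))\subseteq\Omega,\qquad\|\tilde x_i(k)\|\le\Gamma r(k).$$

This is the sampled form of the expanding constraint set and shrinking safety set of [1].

The *parameters* are $N,L,G,R,\Lambda,\lambda,\varepsilon,\delta_0$ and, where they occur, $q,c_1,c_2,\varrho,\Gamma$. The positive constants $c,C$, and those hidden in $\lesssim$ and $\gtrsim$, depend only on the parameters. They do not depend on $p$, on the state dimensions, or on a strong convexity modulus. This is what we mean by *dimension-free*.

### D. Detailed explanation of the challenge

The next two lemmas show that robust safety amounts to moving at a speed at most proportional to the distance from the boundary. Put
$$\nu=\frac{1-e^{-\lambda}}{(R+1)(1+\Lambda^3)}.$$

**Lemma 2.1.** Let $s_i(k)=(1-\delta(k))w_i(k)$, where $w_i(k)\in\Omega$, $\delta(k)\in(0,1]$ and $s_i(0)=y_i(0)$. Suppose that for all $k$,
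$$|\delta(k+1)-\delta(k)|\le\nu\delta(k),\qquad\|w_i(k+1)-w_i(k)\|\le\nu\delta(k). \tag{2}$$
Then, for $t\in[k,k+1)$ and all $\Delta_i$ in (1),
$$\|\tilde x_i(t)\|\le\delta(k)/\Lambda,\qquad y_i(t)\in\mathcal B(s_i(k),\delta(k))\subseteq\Omega .$$
In particular, $\|y_i(t)-w_i(k)\|\le(R+1)\delta(k)$.

**Lemma 2.2.** Every nominal run of a robustly safe protocol satisfies
$$\|y_i(k+1)-y_i(k)\|\le2\Lambda^2\|\tilde x_i(k)\|\lesssim d(y_i(k+1)). \tag{3}$$

*Proof.* See Appendix I for both lemmas. ∎

**Example 2.1.** Suppose that the cost pushes the agents against a flat face, so that $\mathcal E(k)\gtrsim d(y_i(k))$. By (3), the distance that an agent can still cover after time $T$ is at most of order $\sum_{k>T}\gamma(k)$. For $\gamma(k)=k^{-2}$ this is of order $1/T$. In high dimension, however, $T$ measurements need not locate the optimum within the face to better than a constant distance. Section V makes this conflict precise.

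## III. DISTRIBUTED PROTOCOLS WITH PRESET AND ADAPTIVE MARGINS

Both protocols use references $s_i=(1-\delta)w_i$. Initially $\delta=\delta_0$, and each agent moves $w_i$ from $y_i(0)/(1-\delta_0)$ to $0$ in $\lceil R/(\nu\delta_0)\rceil$ equal steps. From then on all $w_i$ equal a common value $w$. In Sections III and IV we count time from the end of this phase, which affects only constants.

The decision layer generates waypoints $\omega_j\in\Omega$. With $\theta_j=16/(j+16)$ and $a_0=z_0=0$, every agent computes
$$
\begin{aligned}
\omega_j&=(1-\theta_j)a_j+\theta_jz_j,\\
z_{j+1}&=P_\Omega\!\left(\frac{z_j+\theta_ja_j-g_j/(2L\theta_j)}{1+\theta_j}\right),\\
a_{j+1}&=(1-\theta_j)a_j+\theta_jz_{j+1}.
\end{aligned}\tag{4}
$$
Here $g_j=\frac1N\sum_i\nabla f_i(y_i(t_j))$ is the average of the gradients measured at an integer time $t_j$ specified below. The pull of $z_{j+1}$ toward $a_j$ is the friction term, which keeps the path short. Write $\ell_j=\|\omega_{j+1}-\omega_j\|$. Cycle $j$ of either protocol begins with $w=\omega_j$.

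**Protocol A (preset margin).** The expanding set is $(1-\delta(k))\Omega$, where
$$\delta(k)=\min\left\{\delta_0,\ \frac{M}{(k+3)\sqrt{\log(k+3)}}\right\},\qquad M=\frac{800R}{\nu^2}. \tag{5}$$

- **A1:** Hold $w$ until $\delta(k)\le(j+1)^{-5/3}$. Call this time $t_j$.
- **A2:** Measure the gradients. Hold $w$ for $2N$ periods while averaging them, and compute $\omega_{j+1}$.
- **A3:** Move $w$ straight to $\omega_{j+1}$ in steps of length $\nu\delta(k)$, the last one possibly shorter.

**Protocol B (adaptive margin).**

- **B1:** Hold $w$, and multiply $\delta$ by $1-\nu$ in each period until $\delta\le(j+1)^{-4}$. Call this time $t_j$.
- **B2:** Perform A2 with $\delta$ held.
- **B3:** Hold $w$, and multiply $\delta$ by $1+\nu$ in each period until $\delta\ge\ell_j/(4R)$. Then perform A3 with $\delta$ held.

A step whose stopping condition already holds takes no time. Protocol B retreats from the boundary only as far as its next move requires. It does not use $q$ or $c_1$.

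**Lemma 3.1.** Both protocols satisfy the hypotheses of Lemma 2.1, and all their cycles end. Protocol A has a preset margin. Cycle $j$ of Protocol B lasts at most $C\log(j+2)$ periods, and for $j\ge1$ it satisfies
$$\delta\le\max\{j^{-4},\ell_{j-1},\ell_j\}. \tag{6}$$

*Proof.* The condition on $w$ in (2) holds by construction.

For Protocol A, the logarithmic derivative of $x\sqrt{\log x}$ is at most $2/x$ for $x\ge3$. Hence $\delta(k+1)\ge(1-\frac2{k+3})\delta(k)$, which gives (2) when $k+3\ge2/\nu$. For smaller $k$ we have $(k+4)^2\le9/\nu^2\le M$, so $\delta(k+1)=\delta(k)=\delta_0$. The cycles end because $\delta(k)\to0$ and $\sum_k\delta(k)=\infty$. By Lemma 2.1, Definition 2.2 holds with $r=\delta$ and $\Gamma=1$.

For Protocol B, conditions (2) and (6) follow directly from B1–B3, and $\delta\le1$ because $\ell_j\le2R$. Throughout cycle $j$ we have $\delta\ge\min\{\delta_0,(1-\nu)(j+1)^{-4}\}$. The changes of $\delta$ therefore take at most $C\log(j+2)$ periods. The move takes at most $\lceil4R/\nu\rceil$ periods. ∎

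## IV. CONVERGENCE ANALYSIS VIA A DISSIPATION INEQUALITY

Let $e_j=\max_i\|y_i(t_j)-\omega_j\|$ be the displacement of the $j$th measurement. The following lemma contains what we need from (4).

**Lemma 4.1.** Let Assumptions 2.1 and 2.2 hold.

1) If $e_j\le(R+1)(j+1)^{-5/3}$ for all $j$, then
$$f(\omega_j)-f^*\lesssim(j+1)^{-2},\qquad\ell_j\lesssim(j+1)^{-1},\qquad\sum_{l=0}^j\ell_l\le51R\sqrt{\log(j+2)}. \tag{7}$$

2) If $e_j\le(R+1)(j+1)^{-4}$ for all $j$, and $\Omega$ is $q$-round with $q\ge4$, then also
$$\|\nabla f(y^*)\|\,\ell_j\lesssim(j+1)^{-q/(q-2)}. \tag{8}$$

*Proof.* See Appendix II. ∎

**Theorem 4.1.** Under Assumptions 2.1–2.4, Protocol A is robustly safe, and every run satisfies
$$\mathcal E(t)\le\frac{C}{t\sqrt{\log t}},\qquad t\ge2 .$$

*Proof.* Lemmas 2.1 and 3.1 give safety. Together with A1, they give $e_j\le(R+1)(j+1)^{-5/3}$, so (7) holds.

Let $j$ be the cycle in progress at time $k$. We claim that $j\ge k^{0.55}$ once $k$ exceeds a threshold that depends only on the parameters. Suppose instead that $j<k^{0.55}$.

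For large $k$ and $l\ge k^{0.95}$,
$$\delta(l)\le Mk^{-0.95}\le\tfrac14k^{-11/12}\le(j+1)^{-5/3}.$$
Hence no period starting in $[k^{0.95},k)$ is spent in A1. At most $(2N+1)(j+1)\le k^{0.95}$ of these periods are spent in A2 or on shortened steps. In each of the others, $w$ moves by $\nu\delta(l)$. Since $\delta$ is nonincreasing, $w$ travels at least
$$\nu\sum_{2k^{0.95}+1\le l<k}\delta(l)=\big(2-2\sqrt{0.95}+o(1)\big)\,\nu M\sqrt{\log k}\ \ge\ 40R\sqrt{\log k}.$$
By (7), it travels at most $51R\sqrt{\log(k^{0.55}+2)}\le38R\sqrt{\log k}$ for large $k$. This contradiction proves the claim.

The point $w(k)$ lies on the segment $[\omega_j,\omega_{j+1}]$. Convexity, (7) and Lemma 2.1 therefore give, for $t\in[k,k+1)$,
$$\mathcal E(t)\le Ck^{-1.1}+G(R+1)\delta(k).$$
Before the threshold we use $\mathcal E\le2GR$. ∎

**Theorem 4.2.** Let Assumptions 2.1–2.4 hold, and let $\Omega$ be $q$-round. Then Protocol B is robustly safe, and every run satisfies
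$$\mathcal E(t)\le C\left(\frac{\log t}{t}\right)^{\beta_q},\qquad t\ge2 .$$

*Proof.* A $q$-round zone with $q<4$ is $4$-round with constant $c_1(2R)^{q-4}$, so we may assume $q\ge4$. Lemmas 2.1 and 3.1 give safety and $e_j\le(R+1)(j+1)^{-4}$. Thus (7) and (8) hold.

Put $g^*=\nabla f(y^*)$ and consider cycle $j\ge1$. There $f(w)-f^*\lesssim j^{-2}$. The standard inequality for smooth convex functions [7, Thm. 2.1.5] and the optimality of $y^*$ give
$$\|\nabla f(w)-g^*\|^2\le2L\big(f(w)-f^*-\langle g^*,w-y^*\rangle\big)\lesssim j^{-2}.$$
The outputs are within $(R+1)\delta$ of $w$. By (6)–(8), $\delta\lesssim j^{-1}$ and $\|g^*\|\delta\lesssim j^{-q/(q-2)}$. Hence
$$\mathcal E(t)\lesssim j^{-2}+(\|g^*\|+j^{-1})\,\delta+\delta^2\lesssim j^{-q/(q-2)}.$$
Finally, Lemma 3.1 shows that cycle $0$ has bounded length, and that the cycle in progress at time $t$ has $j+1\gtrsim t/\log t$. ∎

**Remark 4.1.** If $f$ is strongly convex, as in [1], both theorems imply $y_i(t)\to y^*$. The protocols do not use the modulus. For a fixed known modulus, the exponential bound of [1] is eventually smaller than these uniform bounds.

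## V. LIMITS IMPOSED BY SAFETY

All hard instances have identical, strongly convex local costs
$$f_i(y)=\langle\mathbf n,y-b\rangle+\phi(y)+\tfrac\sigma2\|y\|^2. \tag{9}$$
Here $\|\mathbf n\|\le1$ and $0<\sigma\le1$. The function $\phi\ge0$ is convex, $\nabla\phi$ is $1$-Lipschitz, and $\|\nabla\phi\|\le R+1$ on $\Omega$. Multiplication by $\min\{L/2,\,G/(2R+2)\}$ makes (9) admissible. This factor affects only constants, and we omit it.

For a nominal run, let
$$D(k)=\sum_{l<k}\max_i\|y_i(l+1)-y_i(l)\|.$$

**Lemma 5.1.** Let $(\mathbf n,b,\varrho)$ either describe a flat face or equal $(0,0,1)$. Let $m\ge1$ be an integer, let $p\ge(N+1)m+2$, and put $\tau=4^{-m}\varrho^2/(25m)$. For every robustly safe protocol there are a cost (9) and a time $\bar k\in\{1,2,\dots,\infty\}$ such that the nominal run has the following properties.

1) $f(y_i(k))-f^*\ge\langle\mathbf n,y_i(k)-b\rangle+\tau$ for all $i$ and all $k<\bar k$.

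2) If $\bar k<\infty$, the same inequality holds at $k=\bar k$ with $-\tau$ in place of $\tau$, and $D(\bar k)\ge\varrho\sqrt m/5$.

*Proof.* See Appendix III. ∎

**Theorem 5.1.** Let Assumptions 2.2–2.4 hold. Suppose that a robustly safe protocol satisfies $\mathcal E(k)\le\gamma(k)$ at all integer times, in every nominal run with strongly convex admissible costs. Let $T\ge2$ be an integer.

1) Suppose that $\Omega$ has a flat face or that the protocol has a preset margin. If $p\ge C\log T$, then
$$\sum_{k=0}^T\gamma(k)\ge c\sqrt{\log T}-C .$$

2) Suppose that $\Omega$ is $q$-flat with $q>2$. If $p\ge CT$, then
$$\sum_{k\ge T}\gamma(k)\ge c\,T^{-2/(q-2)} .$$

3) For every $\Omega$, if $p\ge CT$, then $\gamma(T)\ge cT^{-2}$.

Part 3 is the classical oracle bound, included for completeness.

*Proof.* Note that $\gamma\ge0$, since the outputs stay in $\Omega$.

*Part 1.* Apply Lemma 5.1 with $m=\lceil\frac12\log T\rceil$. Use the flat face in the first case and $(0,0,1)$ in the second. If $\bar k>T$, then $4^m\le4T^{0.7}$ gives
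$$\sum_{k\le T}\gamma(k)\ge T\tau\gtrsim T^{0.3}/\log T\gtrsim\sqrt{\log T}.$$
So assume $\bar k\le T$, and hence $D(\bar k)\gtrsim\sqrt{\log T}$.

For a flat face, the term $+\tau$ at $k=0$ cancels the term $-\tau$ at $\bar k$. With (3), we obtain
$$\sum_{k\le T}\gamma(k)\ge\sum_{k=1}^{\bar k}\max_id(y_i(k))\gtrsim D(\bar k)\gtrsim\sqrt{\log T}.$$

For a preset margin, the first inequality of (3) gives $\sum_{k\le T}r(k)\gtrsim D(\bar k)\gtrsim\sqrt{\log T}$. The same sequence $r$ applies to every other cost. Take (9) with $\phi=0$, $\sigma=1/(TR^2)$, any $b\in\partial\Omega$ and an inner normal $\mathbf n$ at $b$. Then $f^*\le1/(2T)$, so the nominal run for this cost satisfies
$$\gamma(k)\ge\langle\mathbf n,y_1(k)-b\rangle-\frac1{2T}\ge r(k)+\langle\mathbf n,C_1\tilde x_1(k)\rangle-\frac1{2T}. \tag{10}$$
Since $x_1(k+1)-x_1(k)=(e^{F_1}-I)\tilde x_1(k)$, we have
$$\sum_{k=0}^T\tilde x_1(k)=(e^{F_1}-I)^{-1}\big(x_1(T+1)-x_1(0)\big).$$
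The inverse has norm at most $\Lambda/(1-e^{-2\lambda})$, and $\|x_1(k)\|\le(\Lambda+\Gamma)R$. Summing (10) proves Part 1.

*Part 2.* Choose $c_3\in(0,\varrho]$ with $c_2c_3^{q-2}\le1/512$. Put
$$\rho=c_3T^{-2/(q-2)},\qquad h=\frac\rho{\sqrt{2T}},\qquad\tau=\frac{h^2}{64T}=\frac{\rho^2}{128T^2},\qquad\sigma=\frac\tau{2R^2}.$$
Use (9) at the $q$-flat point, with
$$\phi(y)=\frac18\Big[(h-\langle v_1,y\rangle)^2+\sum_{l=1}^{2T-1}\langle v_l-v_{l+1},y\rangle^2\Big].$$
The vectors $v_l$ are orthonormal and orthogonal to $\mathbf n$ and $b$. They are chosen during the nominal run. At time $k<T$, choose $v_{k+1}$ orthogonal to all outputs sampled up to time $k$. At time $T$, choose $v_{T+1},\dots,v_{2T}$ orthogonal to all outputs sampled up to time $T$.

This is possible for $p\ge(N+2)(T+1)$. It is consistent because the gradient at an output sampled at time $k<T$ involves only $v_1,\dots,v_{k+1}$.

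The point $b+h\sum_lv_l+c_2\rho^q\mathbf n$ lies in $\Omega$, and $\phi$ vanishes there. Since $c_2\rho^q\le\tau/4$, we get $f^*\le\tau/2$. Therefore
$$\gamma(k)\ge d(y_1(k))+\phi(y_1(k))-\tau/2. \tag{11}$$
By the Cauchy–Schwarz inequality, $(h-\langle v_l,y\rangle)^2\le16T\phi(y)$ for every $l$. Thus $\phi(y)\le\tau$ forces $\langle v_l,y\rangle\ge h/2$ for every $l$. On the other hand, $\langle v_l,y_1(T)\rangle=0$ for $l>T$. In particular, $\phi(y_1(T))>\tau$.

Let $\bar k>T$ be the first later integer time with $\phi(y_1(\bar k))\le\tau$. If there is none, (11) makes the sum in Part 2 infinite. Otherwise,
$$\|y_1(\bar k)-y_1(T)\|\ge h\sqrt T/2=\rho/\sqrt8.$$
Sum (11) over $T\le k\le\bar k$. The surplus $\tau/2$ at time $T$ cancels the deficit at $\bar k$, and (3) gives
$$\sum_{k\ge T}\gamma(k)\ge\sum_{k=T+1}^{\bar k}d(y_1(k))\gtrsim\rho .$$

*Part 3.* Repeat this construction with $\mathbf n=b=0$ and $\rho=1$. The point $h\sum_lv_l$ lies in $\mathcal B(0,1)$, so $f^*\le\tau/4$. Hence $\gamma(T)\ge\phi(y_1(T))-\tau/4\ge3\tau/4$. ∎

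**Corollary 5.1.** Consider a sequence of problems satisfying Assumptions 2.1–2.4, with common parameters and $p\to\infty$. Call $\gamma$ *attainable* if each problem has a robustly safe protocol that satisfies O2 with this $\gamma$.

1) Among protocols with a preset margin and a common $\Gamma\geq1$, a rate $O(1/(t\sqrt{\log t}))$ is attainable and no rate $o(1/(t\sqrt{\log t}))$ is.

2) If the zones have flat faces, the same holds among all protocols.

3) If the zones are curved to order exactly $q$, a rate $O((\log t/t)^{\beta_q})$ is attainable and no rate $o(t^{-\beta_q})$ is.

*Proof.* Theorems 4.1 and 4.2 give attainability. Since $p\to\infty$, Theorem 5.1 applies for every $T$. A rate $o(1/(t\sqrt{\log t}))$ has partial sums $o(\sqrt{\log T})$, contradicting Part 1. For $q>4$, a rate $o(t^{-\beta_q})$ has tails $o(T^{-2/(q-2)})$, contradicting Part 2. For $q\le4$, use Part 3. ∎

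**Remark 5.1.** It matters that O2 is required at all times. By (7), Protocol B has error $O((\log t/t)^2)$ at its measurement times on every zone. The larger errors occur while it travels.

**Remark 5.2.** The lower bounds for arbitrary protocols hold for every $\varepsilon>0$ allowed by Assumption 2.3, but can fail for $\varepsilon=0$. An exactly known loop $\dot y=s-y$ is safe for every reference in $\Omega$. Holding each waypoint for $C\log(j+2)$ periods then gives $O((\log t/t)^2)$ on every zone, by (7).

## VI. EXAMPLE

Consider five heterogeneous double integrators in $\mathbb R^p$ with the nominal loops
$$\ddot y_i=-(y_i-s_i)-(1+i)\dot y_i,\qquad i=1,\dots,5 .$$
Their matrices are Kronecker products with $I_p$, so $\Lambda$ and $\lambda$ do not depend on $p$. Write $y=(y^0,\bar y)\in\mathbb R\times\mathbb R^{p-1}$, and let $\Omega_q$ be the unit ball of the norm
$$|y|_q=(|y^0|^q+\|\bar y\|^q)^{1/q}.$$
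Assumption 2.2 holds with $R=\sqrt2$.

The zone $\Omega_q$ is $q$-flat at $b=(-1,0)$ with $c_2=\varrho=1$, since $(1-x)^q+x\le1$ on $[0,1]$. It is also $q$-round. Indeed, for $y\in\Omega_q$ and $b\in\partial\Omega_q$, Clarkson's inequality applied to each component gives
$$\left|\tfrac{y+b}2\right|_q^q+\left|\tfrac{y-b}2\right|_q^q\le1.$$
So $\Omega_q$ contains the ball of radius $q^{-1}8^{-q/2}\|y-b\|^q$ around $(y+b)/2$, and we may take $c_1=2q^{-1}8^{-q/2}$.

Let $\Omega_\infty$ be the set of points within distance $1$ of the unit disc in $\{y^0=0\}$. It has a flat face, with $R=2$ and $\varrho=1$. All these zones have bounded curvature, as assumed in [1]. Corollary 5.1 gives the following optimal dimension-free rates. Entries marked † are exact up to a factor $\log^2t$.

| Zone | Preset margin | Any robustly safe protocol |
|---|---|---|
| $\Omega_2$ (ball) | $1/(t\sqrt{\log t})$ | $t^{-2}$ † |
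| $\Omega_4$ | $1/(t\sqrt{\log t})$ | $t^{-2}$ † |
| $\Omega_6$ | $1/(t\sqrt{\log t})$ | $t^{-3/2}$ † |
| $\Omega_{10}$ | $1/(t\sqrt{\log t})$ | $t^{-5/4}$ † |
| $\Omega_\infty$ | $1/(t\sqrt{\log t})$ | $1/(t\sqrt{\log t})$ |

## VII. CONCLUSION

For sampled deterministic protocols that are robustly safe, the best dimension-free rate available from a preset expanding set is $1/(t\sqrt{\log t})$. Adapting the margin gains nothing on a flat face. On a zone curved to order exactly $q$, it recovers the accelerated exponent if and only if $q\le4$. We have not optimized the constants or determined whether the logarithm in Theorem 4.2 is necessary. Randomized protocols, and the limit $t\to\infty$ in a fixed dimension, are not covered by our lower bounds.

## APPENDIX I. PROOFS OF LEMMAS 2.1 AND 2.2

We drop the index $i$.

*Lemma 2.1.* By Gronwall's inequality and Assumption 2.3, the transition matrix of $F+\Delta(t)$ satisfies $\|\Phi(t,t')\|\le\Lambda e^{-\lambda(t-t')}$. Since $\tilde x(0)=0$, for $t\in[k,k+1)$ we have
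$$\tilde x(t)=-\sum_{l<k}\Phi(t,l+1)\,\Pi\,\big(s(l+1)-s(l)\big).$$
Put $\vartheta=(R+1)\nu$, so that $1-\vartheta-e^{-\lambda}=\Lambda^3\vartheta$. By (2), $\|s(l+1)-s(l)\|\le\vartheta\delta(l)$ and $\delta(k-n)\le(1-\vartheta)^{-n}\delta(k)$. Hence
$$\|\tilde x(t)\|\le\Lambda^2\vartheta\,\delta(k)\sum_{n\ge1}\frac{e^{-\lambda(n-1)}}{(1-\vartheta)^n}=\frac{\Lambda^2\vartheta\,\delta(k)}{1-\vartheta-e^{-\lambda}}=\frac{\delta(k)}\Lambda.$$
Thus $\|y(t)-s(k)\|\le\delta(k)$. By convexity, $(1-\delta)w+\delta\,\mathcal B(0,1)\subseteq\Omega$. ∎

*Lemma 2.2.* Let $\xi=\tilde x(k)$. The first inequality follows from $x(k+1)-x(k)=(e^F-I)\xi$.

For the second, assume $\xi\ne0$. Take any $v\in\mathbb R^p$ with
$$\|v\|\le c_0\|\xi\|,\qquad c_0=\frac{\varepsilon e^{-\Lambda}}{2\Lambda^2+\varepsilon\Lambda}.$$
Define $\chi(t)=e^{Ft}\xi+t\Pi v$ on $[0,1]$. Then $\chi$ does not vanish, and
$$\|\dot\chi-F\chi\|\le2\Lambda^2\|v\|\le\varepsilon\big(e^{-\Lambda}\|\xi\|-\Lambda\|v\|\big)\le\varepsilon\|\chi\|.$$
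Let $\Delta(k+t)=(\dot\chi-F\chi)\chi^T/\|\chi\|^2$ for $t\in[0,1)$, and let $\Delta=0$ at other times. This perturbation is allowed in (1).

The perturbed run agrees with the nominal run up to time $k$, so it uses the same $s(k)$. It then has $\tilde x(k+t)=\chi(t)$ for $t\in[0,1)$. Its output at time $k+1$ is therefore the nominal output plus $v$. Robust safety for all such $v$ gives $d(y(k+1))\ge c_0\|\xi\|$. ∎

## APPENDIX II. PROOF OF LEMMA 4.1

Define $h_j=f(a_j)-f^*$, $\zeta_j=\|z_{j+1}-a_j\|$, $\zeta_{-1}=0$, and
$$H_j=\frac{(1-\theta_j)h_j}{2L\theta_j^2}=\frac{j(j+16)}{512L}h_j,\qquad U_j=\tfrac12\|z_j-y^*\|^2+\tfrac12\|a_j-y^*\|^2,\qquad E_j=H_j+U_j .$$

**The dissipation inequality.** Let $\hat f_j$ be the average of the linearizations of the $f_i$ at the points $y_i(t_j)$. It is affine with gradient $g_j$, and
$$\hat f_j(y)\le f(y)\le\hat f_j(y)+L\|y-\omega_j\|^2+Le_j^2. \tag{II.1}$$
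Use the upper bound at $a_{j+1}$ and the lower bound at $a_j$ and $y^*$. Since $a_{j+1}-\omega_j=\theta_j(z_{j+1}-z_j)$, we get
$$h_{j+1}\le(1-\theta_j)h_j+\theta_j\langle g_j,z_{j+1}-y^*\rangle+L\theta_j^2\|z_{j+1}-z_j\|^2+Le_j^2. \tag{II.2}$$

The point $z_{j+1}$ minimizes over $\Omega$ the $(1+\theta_j)$-strongly convex function
$$Q_j(z)=\frac{\langle g_j,z\rangle}{2L\theta_j}+\frac12\|z-z_j\|^2+\frac{\theta_j}2\|z-a_j\|^2 .$$
Hence $Q_j(z_{j+1})+\frac{1+\theta_j}2\|z_{j+1}-y^*\|^2\le Q_j(y^*)$. Add to this the convexity inequality
$$\tfrac12\|a_{j+1}-y^*\|^2\le\tfrac{1-\theta_j}2\|a_j-y^*\|^2+\tfrac{\theta_j}2\|z_{j+1}-y^*\|^2.$$
The result is
$$\frac{\langle g_j,z_{j+1}-y^*\rangle}{2L\theta_j}+\frac12\|z_{j+1}-z_j\|^2\le U_j-U_{j+1}-\frac{\theta_j}2\zeta_j^2. \tag{II.3}$$

The arithmetic–geometric mean inequality gives $(j+1)(j+17)(j+24)\le(j+16)^3$. This implies $h_{j+1}/(2L\theta_j^2)\ge(1+\theta_j/2)H_{j+1}$. Dividing (II.2) by $2L\theta_j^2$ and using (II.3), we obtain
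$$E_{j+1}+\frac{\theta_j}2\big(H_{j+1}+\zeta_j^2\big)\le E_j+\frac{e_j^2}{2\theta_j^2}. \tag{II.4}$$

**Part 1.** We have $E_0\le R^2$ and $1/\theta_j\le j+1$. Thus
$$\sum_j\frac{e_j^2}{2\theta_j^2}\le\frac{(R+1)^2}2\sum_{n\ge1}n^{-4/3}\le8R^2.$$
Summing (II.4) gives $E_j\le9R^2$ and $\sum_j\theta_j\zeta_j^2\le18R^2$. In particular, $h_j\lesssim j^{-2}$ for $j\ge1$.

By (4), $\|a_{j+1}-a_j\|=\theta_j\zeta_j$ and $\|z_{j+1}-a_{j+1}\|\le\zeta_j$. Since $\omega_j=a_j+\theta_j(z_j-a_j)$, it follows that
$$\ell_j\le\theta_j(2\zeta_j+\zeta_{j-1})\le6R\theta_j. \tag{II.5}$$
The Cauchy–Schwarz inequality and $\sum_{l\le j}\theta_l\le16\log(j+2)$ now give
$$\sum_{l\le j}\ell_l\le3\sum_{l\le j}\theta_l\zeta_l\le3\sqrt{288}\,R\sqrt{\log(j+2)}\le51R\sqrt{\log(j+2)}.$$

It remains to bound the cost at the waypoints. From $Q_j(z_{j+1})\le Q_j(a_{j+1})$ we get $\langle g_j,z_{j+1}-a_{j+1}\rangle\le8LR^2\theta_j$. By (II.1),
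$$f(\omega_{j+1})\le f(a_{j+1})+\theta_{j+1}\langle g_j,z_{j+1}-a_{j+1}\rangle+L\ell_j^2+Le_j^2\le f^*+C(j+1)^{-2}.$$
Also $f(\omega_0)-f^*\le GR$. This proves (7).

**Part 2.** We may assume that $g^*=\nabla f(y^*)\ne0$. Then $y^*\in\partial\Omega$, and $g^*/\|g^*\|$ is an inner normal there. Convexity and $q$-roundness give $h_j\ge c_1\|g^*\|\,\|a_j-y^*\|^q$. For $j\ge1$, put
$$\rho_j=\left(\frac{768L}{c_1\|g^*\|\,j^2}\right)^{1/(q-2)}.$$
If $\|a_j-y^*\|\ge\rho_j$, then $H_j\ge\frac32\|a_j-y^*\|^2$. In all cases, therefore,
$$\tfrac32\|a_j-y^*\|^2\le H_j+\tfrac32\rho_j^2.$$
Since $U_{j+1}\le\zeta_j^2+\frac32\|a_{j+1}-y^*\|^2$, we obtain $E_{j+1}\le2(H_{j+1}+\zeta_j^2)+\frac32\rho_{j+1}^2$. Substitution into (II.4) yields
$$\Big(1+\frac{\theta_j}4\Big)E_{j+1}\le E_j+\theta_j\rho_{j+1}^2+\frac{e_j^2}{2\theta_j^2}.$$

Let $W_j=(j+16)(j+17)(j+18)(j+19)$, so that $W_{j+1}/W_j=1+\theta_j/4$. Multiply the last inequality by $W_j$ and sum. Because $l^3\rho_l^2$ increases with $l$ when $q\ge4$,
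$$W_jE_j\lesssim1+\sum_{l=1}^j\big(l^3\rho_l^2+l^{-2}\big)\lesssim1+j^4\rho_j^2.$$
Thus $\sqrt{E_j}\lesssim\rho_j+j^{-2}$. Since $\zeta_j\le\sqrt{2E_{j+1}}+\sqrt{2E_j}$, inequality (II.5) gives $\ell_j\lesssim\rho_j/j+j^{-3}$ for $j\ge2$. Finally,
$$\|g^*\|\rho_j\lesssim\|g^*\|^{1-1/(q-2)}\,j^{-2/(q-2)}\lesssim j^{-2/(q-2)},$$
because $\|g^*\|\le G$. This proves (8) for $j\ge2$. For $j\le1$, use $\|g^*\|\ell_j\le2GR$. ∎

## APPENDIX III. PROOF OF LEMMA 5.1

Put $h=\varrho/(5\sqrt m)$, so that $\tau=4^{-m}h^2$, and let $\sigma=2\tau/R^2$. For orthonormal vectors $v_1,\dots,v_j$, define
$$\psi_j(y)=\max\Big\{0,\ \max_{l\le j}4^{-l}\big(5h-\langle v_l,y\rangle\big)\Big\},\qquad\phi_j(y)=\min_{y'}\Big\{h\psi_j(y')+\tfrac12\|y'-y\|^2\Big\}.$$
The Moreau envelope $\phi_j$ is convex and satisfies $0\le\phi_j\le h\psi_j$. Its gradient is $1$-Lipschitz and equals $y-y'$, where $y'$ is the minimizer. Since $h\psi_j$ is $(h/4)$-Lipschitz, $\|y'-y\|\le h/4$. Hence $\phi_j(y)$ and $\nabla\phi_j(y)$ depend only on the restriction of $\psi_j$ to $\mathcal B(y,h)$.

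Call the nominal run with $\phi=\phi_j$ in (9) *run $j$*. We choose the vectors in stages, starting from $k_1=0$.

**Stage $j$.** The sampled outputs up to time $k_j$ are given, and $D(k_j)<mh$. The samples of one agent can be covered by at most $m$ balls of radius $h$. To see this, open a ball at the first sample, and a new one whenever a sample is farther than $h$ from the last center.

Choose a unit vector $v_j$ orthogonal to these at most $Nm$ centers, to $\mathbf n$ and $b$, and to $v_1,\dots,v_{j-1}$. The dimension allows this for $j\le m$. Then
$$|\langle v_j,y_i(k)\rangle|\le h\qquad\text{for all } i \text{ and } k\le k_j. \tag{III.1}$$
Let $k_{j+1}$ be the first integer time after $k_j$ at which $\langle v_j,y_i(k)\rangle>2h$ for some $i$ in run $j$. Stop if $k_{j+1}=\infty$ or $D(k_{j+1})\ge mh$. Otherwise, pass to stage $j+1$ with the samples of run $j$ up to time $k_{j+1}$.

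**Consistency.** We show by induction that run $j$ has the given samples up to time $k_j$. For $j=1$ this is clear. Suppose it holds for $j$, and let $y$ be a sample of run $j$ taken before $k_{j+1}$. Then $\langle v_j,y\rangle\le2h$, so
$$\psi_j\ge2h\,4^{-j}\quad\text{on }\mathcal B(y,h). \tag{III.2}$$
By (III.1) for $v_{j+1}$, the new term of $\psi_{j+1}$ is at most $7h\,4^{-j-1}$ on this ball. Thus $\psi_{j+1}=\psi_j$ there, and the two costs have the same gradient at $y$. Since the protocol is deterministic, runs $j$ and $j+1$ have the same samples up to time $k_{j+1}$.

**Conclusion.** If $k_{j+1}$ is finite, some agent moves more than $h$ between $k_j$ and $k_{j+1}$. So $D(k_{j+1})>D(k_j)+h$, and the construction stops at a stage $j\le m$. Take $\phi=\phi_j$ and $\bar k=k_{j+1}$. If $\bar k$ is finite, then $D(\bar k)\ge mh=\varrho\sqrt m/5$.

The point $b+5h\sum_{l\le j}v_l$ lies in $\Omega$, and the first two terms of (9) vanish there. Hence $f^*\le\sigma R^2/2=\tau$, and
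$$f(y)-f^*\ge\langle\mathbf n,y-b\rangle+\phi_j(y)-\tau\qquad\text{on }\Omega .$$
By (III.2), $\phi_j\ge2h^24^{-j}\ge2\tau$ at all samples before $\bar k$. At time $\bar k$ we use $\phi_j\ge0$. This proves both parts. ∎

## REFERENCES

[1] J. Ma, S. Liang, and Y. Hong, "Distributed optimal output consensus control of heterogeneous multi-agent systems with safety constraints," arXiv:2401.06245, 2024.

[2] Y. Tang, Z. Deng, and Y. Hong, "Optimal output consensus of high-order multiagent systems with embedded technique," *IEEE Trans. Cybern.*, vol. 49, no. 5, 2019.

[3] T. Liu, Z. Qin, Y. Hong, and Z.-P. Jiang, "Distributed optimization of nonlinear multiagent systems: A small-gain approach," *IEEE Trans. Autom. Control*, vol. 67, no. 2, 2022.

[4] M. M. Nicotra and E. Garone, "The explicit reference governor: A general framework for the closed-form control of constrained nonlinear systems," *IEEE Control Syst. Mag.*, vol. 38, no. 4, 2018.

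[5] G. Delimpaltadakis, P. Mestres, J. Cortés, and W. P. M. H. Heemels, "Feedback optimization with state constraints through control barrier functions," arXiv:2504.00813, 2025; and "Safe feedback optimization through control barrier functions," arXiv:2602.09928, 2026.

[6] Z. Shangguan, W. Xiao, B. Yang, and X. Guan, "Reference-governed distributed safe gradient flow for safe optimal output agreement of multi-agent systems," arXiv:2607.02192, 2026.

[7] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[8] A. Auslender and M. Teboulle, "Interior gradient and proximal methods for convex and conic optimization," *SIAM J. Optim.*, vol. 16, no. 3, 2006.

[9] A. Chambolle and C. Dossal, "On the convergence of the iterates of the 'fast iterative shrinkage/thresholding algorithm'," *J. Optim. Theory Appl.*, vol. 166, 2015.

[10] O. Devolder, F. Glineur, and Y. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," *Math. Program.*, vol. 146, 2014.

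[11] D. Jakovetić, J. Xavier, and J. M. F. Moura, "Fast distributed gradient methods," *IEEE Trans. Autom. Control*, vol. 59, no. 5, 2014.

[12] T. Kerdreux, A. d'Aspremont, and S. Pokutta, "Projection-free optimization on uniformly convex sets," arXiv:2004.11053, 2020.

[13] J.-F. Aujol, C. Dossal, and A. Rondepierre, "Optimal convergence rates for Nesterov acceleration," *SIAM J. Optim.*, vol. 29, no. 4, 2019.

[14] A. Nemirovsky and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, vol. 31, no. 1, 2015.

[16] C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow," arXiv:1908.01089, 2019.

[17] D. Sarkar and A. Chakrabartty, "Nested convex-body chasing for online optimization with evolving feasible sets," arXiv:2608.29074, 2026.
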